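\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KK}{\mathcal K}
\newcommand{\TT}{\mathcal T}
\newcommand{\BB}{\mathcal B}
\newcommand{\Sab}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{Mean distances distinguish bounded laws\\ of random phylogenetic trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a random tree in the space of Billera, Holmes and Vogtmann and the
function $g$ giving its mean geodesic distance to each fixed tree. We prove
that if two different laws have the same $g$, then the support of their
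difference contains a whole ray from the origin. Hence $g$ distinguishes any
two laws with bounded support, and any two laws at all after one leaf edge has
been lengthened by a fixed amount. The theorem on rays holds in every piecewise
flat cone, including the spaces of unlabeled trees and networks. It does not
come from positive definiteness: we show that on tree spaces of dimension at
least three every continuous positive definite function of the distance is
constant. As an application we obtain a two-sample test for trees with leaf
edges which uses only mean geodesic distances, runs in polynomial time and is
consistent against all alternatives.
\end{abstract}

\section{Introduction}
\label{s1}

Samples of trees arise when a phylogeny is estimated from many genes, or drawn
many times from a posterior distribution. Trees cannot be added, but distances
between them can be computed and averaged. This makes the function
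\begin{equation}
\label{g0}
y\longmapsto \E\, d(T,y)
\end{equation}
a basic description of a random tree $T$. Its minimizers are the median trees,
and it is estimated from a sample without any smoothing.

Balding, Ferrari, Fraiman and Sued (2009) proposed to use \eqref{g0} as the
distribution function is used on the line. They proved an invariance principle
for its empirical version and derived a Kolmogorov--Smirnov type test. The test
separates two laws only if \eqref{g0} does, so they asked when this function
characterizes the law. For their weighted Hamming distance it determines only
the probability that each vertex is present (Busch et al.\ 2009). They also
asked whether their results carry over to other tree metrics, and compared
their space with that of Billera, Holmes and Vogtmann (2001), now a standard
setting for statistics of phylogenetic trees. We call the latter \emph{tree
space}.

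The main general answer to the first question is that \eqref{g0} determines the
law when the metric has strong negative type. This property underlies the
energy tests of Sz\'ekely and Rizzo (2013). It holds in separable Hilbert
spaces, real hyperbolic spaces and open hemispheres (Lyons 2013, 2014, 2020).
In normed spaces one can also use translations and the Fourier transform (Gorin
and Koldobskii 1987). Neither approach applies to tree space. It is not
homogeneous, and we show that, from dimension three on, neither the geodesic
distance nor any nontrivial continuous function of it has negative type. As far
as we know, it has not been known whether mean distances distinguish laws on
tree space, even laws with bounded support.

We prove that they do. Our main result, Theorem \ref{main}, says that \emph{if
two different laws have the same mean distances to the trees in a neighborhood
of their supports, then the support of their difference contains a whole ray}
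$\{tx:t\ge0\}$. Here $tx$ is the tree $x$ with all its edge lengths multiplied
by $t$. Two laws with the same mean distance function are therefore equal if
both have bounded support. We deduce the same conclusion for two laws of
clock-like trees with a positive leaf edge, such as coalescent trees, and for
two mixtures of models with independent gamma edge lengths and bounded
parameters. Two arbitrary laws are distinguished after adding a constant to the
length of one leaf edge, an operation that preserves all distances between
trees. We do not know whether this last operation can be dispensed with.

The theorem holds in every cone made of flat pieces, with no condition on the
curvature. It covers the unlabeled networks of Kolaczyk et al.\ (2020), among
other quotient spaces. For bounded laws one may replace $d$ by $d^p$, $p>0$, if
and only if $p$ is not an even integer. When edge lengths are confined to an
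interval $[a,b]$ with $a>0$, the law depends on its mean distances in a
H\"older continuous way.

In $\R^k$ a measure is recovered from \eqref{g0} by applying a power of the
Laplacian; see Konen (2022) for the statistical use of this fact. In tree space
the distance is Euclidean between trees of the same topology, but trees of
other topologies contribute terms that need not be twice differentiable. We use
the fact that these terms are nevertheless analytic along rays. If the
contributions of nearby and distant trees cancel, the difference of the two
laws inherits this analyticity, so its support cannot end along a ray. Deducing
a support theorem from analyticity in one direction is an idea of Holmgren
type, used by Boman and Quinto (1987) for Radon transforms. Our proof is direct
and needs no microlocal analysis.

Other tests are available in tree space. Blumberg, Bhaumik and Walker (2018)
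compare laws up to isometry. Lammers, Nye and Huckemann (2024) compare
directional derivatives of the Fr\'echet function at a common mean. Wang et
al.\ (2021) obtain consistent tests from the masses of balls, that is, from the
whole distribution of $d(T,y)$. Our test uses only its mean. Since the proof is
local, it also tells which reference trees $y$ to use, a difficulty pointed out
by Blumberg et al. It suffices to perturb the edge lengths of the observed
trees. The observed trees alone do not suffice.

In Section \ref{s2} we define tree space and piecewise flat cones. In Section
\ref{s3} we prove the main theorem and in Section \ref{s4} we apply it to
several classes of laws. Section \ref{s5} contains the stability estimate and
Section \ref{s6} the invariance principle and the test. In Section \ref{s7} we
show that positive definiteness fails.

\section{A metric space of phylogenetic trees}
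\label{s2}

Let $E$ be a finite set with a family of subsets, called \emph{faces}, closed
under taking subsets. The associated \emph{orthant space} is
\[
\KK=\{x\in[0,\infty)^E:\ \{e:x(e)>0\}\text{ is a face}\},
\]
and $d(x,y)$ is the least Euclidean length of a path in $\KK$ from $x$ to $y$.
The points with a given set of positive coordinates form an \emph{open
orthant}. Each open orthant is convex in $\R^E$, so $d$ is the Euclidean
distance on it.

Fix $N\ge4$. An edge of a tree with leaves $1,\dots,N$ splits the leaves into
two nonempty sets. Let $E$ be the set of all such splits and call face any set
of splits that occur together in some tree. The resulting orthant space is the
tree space $\TT_N$, and $x(e)$ is the length of the edge $e$ in the tree $x$.
Open orthants correspond to topologies. There are $(2N-5)!!$ maximal ones, of
dimension $2N-3$. If the $N$ leaf edges are ignored we get a tree space
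$\BB_N$ of dimension $N-3$, and $\TT_N$ is the metric product
$\BB_N\times[0,\infty)^N$. Rooted trees are included by regarding leaf $N$ as
the root. The distance can be computed in polynomial time (Owen and Provan
2011).

\paragraph{Cones}
By a \emph{cone} we mean a separable metric space $\KK$ with an origin $o$ and
a multiplicative action $x\mapsto tx$ of the numbers $t\ge0$, with $0x=o$, such
that
\begin{equation}
\label{cone}
d(sx,ty)^2=s^2|x|^2+t^2|y|^2-2st\langle x,y\rangle .
\end{equation}
Here $|x|=d(o,x)$ and $2\langle x,y\rangle=|x|^2+|y|^2-d(x,y)^2$. The triangle
inequality gives $|\langle x,y\rangle|\le|x||y|$. A \emph{ray} is a set
$\{tx:t\ge0\}$ with $x\ne o$. An orthant space is the Euclidean cone over its
unit sphere, so it satisfies \eqref{cone}, with $\langle x,y\rangle/(|x||y|)$
the cosine of the angle between $x$ and $y$; see Bridson and Haefliger (1999),
Chapters I.5 and I.7.

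A \emph{flat sector} is a set $V\subset\KK$, invariant under the dilations
$t>0$, with an isometry commuting with the dilations onto an open cone of
$\R^k\setminus\{0\}$, for some $k\ge1$. We identify $V$ with its image. Since
$|x|=d(x,2x)$, the two meanings of $|x|$ agree.

\begin{definition}
A cone $\KK$ is piecewise flat if there are closed dilation invariant sets
$\{o\}=\KK_0\subset\KK_1\subset\dots\subset\KK_m=\KK$ such that each point of
$\KK_j\setminus\KK_{j-1}$ lies in a flat sector which is a relatively open
subset of $\KK_j$.
\end{definition}

\begin{lemma}
Orthant spaces are piecewise flat cones. So are their quotients by a group $G$
of permutations of $E$ preserving the faces, with distance
$\min_{\pi\in G}d(x,\pi y)$.
\end{lemma}

\begin{proof}
Let $\KK_j$ be the set of points with at most $j$ positive coordinates. The
open orthants of dimension $j\ge1$ are flat sectors, open in $\KK_j$.

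The quotient satisfies \eqref{cone} with $\max_\pi\langle x,\pi y\rangle$ in
place of $\langle x,y\rangle$. Let $G_x$ be the stabilizer of $x$ and insert
between $\KK_{j-1}$ and $\KK_j$ the closed $G$-invariant sets
\[
\KK_{j,h}=\KK_{j-1}\cup\{x\in\KK_j:\#G_x\ge h\},\qquad h=\#G,\dots,1.
\]
Let $x$ have $j$ positive coordinates and $\#G_x=h$. The points of $\KK_{j,h}$
at angle less than a small $\theta$ from $x$ lie in the open orthant of $x$.
Their stabilizers are contained in $G_x$, hence equal to it. So they form an
open cone $V$ in the linear space of $G_x$-invariant vectors on these $j$
coordinates. If $4\theta$ is less than the angle between $x$ and $\pi x$ for
all $\pi\notin G_x$, the quotient map is an isometry on $V$. The image of $V$
is open in $\KK_{j,h}/G$.
\end{proof}

Dividing $\TT_N$ by the permutations of the leaves gives the space of unlabeled
trees with edge lengths. Dividing $[0,\infty)^{\binom N2}$ by the permutations
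of $N$ vertices gives the space of unlabeled weighted networks.

\paragraph{Random trees}
Fix $p>0$. For a finite signed Borel measure $\sigma$ on a cone, let
$\|\sigma\|=\int(1+|x|)^{p-1}|\sigma|(dx)$. If this is finite, the \emph{mean
distance function} of $\sigma$ is
\begin{equation}
\label{g}
g_\sigma(y)=\int_\KK\bigl(d(x,y)^p-|x|^p\bigr)\,\sigma(dx).
\end{equation}
For bounded $y$ the integrand is $O((1+|x|)^{p-1})$, so $g_\sigma$ is finite
and continuous. The main case is $p=1$. Then $g_\nu$ is defined for every law
$\nu$, and it differs from \eqref{g0} by a constant whenever \eqref{g0} is
finite. We write $\supp\sigma$ for the support of $|\sigma|$.

\section{Identification of the law}
\label{s3}

In this section $p>0$ is not an even integer. The first tool is the classical
inversion formula for Riesz potentials. Let $\ell$ be the least integer larger
than $2k+p$ and write $\|f\|$ for the $C^\ell$ norm of a function on $\R^k$.

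\begin{lemma}
\label{inv}
Let $B\subset\R^k$ be a ball and $f\in C_c^\infty(B)$. There is a continuous
function $\lambda$ such that $\sup|\lambda|\le C\|f\|$,
\begin{equation}
\label{tail}
\lambda(y)=c_1\int f(w)\,|y-w|^{-2k-p}\,dw\qquad\text{for }y\notin\supp f,
\end{equation}
and
\begin{equation}
\label{repr}
f(x)=\int_{\R^k}|x-y|^p\,\lambda(y)\,dy\qquad\text{for all }x\in\R^k .
\end{equation}
The constant $c_1$, which may be zero, depends on $k$ and $p$; $C$ depends also
on $B$.
\end{lemma}

\begin{proof}
For $q>0$ the Fourier transform of $|x|^q$ is a multiple of $|\xi|^{-k-q}$ away
from the origin, and the multiple vanishes only for even integers $q$ (Gelfand
and Shilov 1964, Chapter II). Let $c_0\neq0$ be the multiple for $q=p$ and
define $\widehat\lambda=c_0^{-1}|\xi|^{k+p}\widehat f$. The bound on $\lambda$
follows from $|\widehat f(\xi)|\le C\|f\|(1+|\xi|)^{-\ell}$, and \eqref{tail}
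from the case $q=k+p$. By \eqref{tail}, the integral in \eqref{repr} converges
absolutely.

Let $H_\eta$ be the Fourier transform of $h_\eta(x)=|x|^pe^{-\eta^2|x|^2}$. It
is the transform of $|x|^p$ convolved with a Gaussian approximate identity, so
$H_\eta(\xi)\to c_0|\xi|^{-k-p}$ for $\xi\ne0$, as $\eta\to0$. Also
$H_\eta(\xi)=\eta^{-k-p}H_1(\xi/\eta)$, and $H_1$ is radial and bounded. It
follows that $|H_\eta(\xi)|\le C|\xi|^{-k-p}$ uniformly in $\eta$. Hence
$H_\eta\widehat\lambda\to\widehat f$ in $L^1$ and $h_\eta*\lambda\to f$. By
dominated convergence $h_\eta*\lambda$ also tends to the right side of
\eqref{repr}.
\end{proof}

\paragraph{Analyticity along rays}
Let $V$ be a flat sector of dimension $k$ in a cone $\KK$, and let $D\subset V$
be a closed Euclidean ball with center $x_0$ and radius $R$. We say that
$\sigma$ is \emph{adapted} to $D$ if $\|\sigma\|<\infty$ and
\[
|\sigma|\bigl(\{x\in\KK:d(x,x_0)\le R\}\setminus D\bigr)=0 .
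\]
Nothing more is asked of $\sigma$ far from $x_0$. Functions with compact
support in $V$ are extended by zero to $\KK$.

\begin{lemma}
\label{key}
There are an open ball $B\subset D$ centered at $x_0$ and constants
$\eps\in(0,1/2)$ and $C$ with the following property. For every $\sigma$
adapted to $D$, every $c\in\R$ and every $f\in C_c^\infty(B)$ there is a
holomorphic function $A$ on the disc $\{t\in\mathbb C:|t-1|<\eps\}$ such that
$|A|\le C\|f\|(\|\sigma\|+|c|)$ and
\begin{equation}
\label{keyest}
\Bigl|\int_\KK f(x/t)\,\sigma(dx)-A(t)\Bigr|\le C\|f\|\sup_D|g_\sigma-c|
\qquad\text{for }t\in(1-\eps,1+\eps).
\end{equation}
\end{lemma}

\begin{proof}
After a dilation we may assume $|x_0|=1$. Then $R<1$. Put $r=R/30$ and
\[
\Omega=\{\omega\in\R^k:|\omega|=1,\ |\omega-x_0|\le r\},\qquad
Q=\{\rho\omega:\omega\in\Omega,\ |\rho-1|\le r\}\subset D.
\]
Choose $B$ with closure in the interior of $Q$. The number $\eps$ will be small
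in terms of $r$ and $B$ only. In particular $tB\subset D$ for $|t-1|<\eps$.

We first separate the mass in $D$ from the rest. Define
\begin{align*}
u(y)&=\int_D|x-y|^p\,\sigma(dx), && y\in\R^k,\\
v(y)&=c+\int_D|x|^p\,\sigma(dx)-\int_{\KK\setminus D}
\bigl(d(x,y)^p-|x|^p\bigr)\,\sigma(dx), && y\in V.
\end{align*}
Then $|u(y)|\le C\|\sigma\|(1+|y|)^p$, and $u=v+(g_\sigma-c)$ on $V$. Let
$\lambda$ be given by Lemma \ref{inv}. By \eqref{repr} and Fubini's theorem,
\begin{equation}
\label{three}
\begin{split}
t^{k+p}\int f(x/t)\,\sigma(dx)&=\int_{\R^k}\lambda(y/t)\,u(y)\,dy\\
&=A_1(t)+A_2(t)+\int_Q\lambda(y/t)\,(g_\sigma(y)-c)\,dy,
\end{split}
\end{equation}
where
\[
A_1(t)=\int_{\R^k\setminus Q}\lambda(y/t)\,u(y)\,dy,\qquad
A_2(t)=\int_Q\lambda(y/t)\,v(y)\,dy .
\]
The last term of \eqref{three} is at most $C\|f\|\sup_D|g_\sigma-c|$ in
absolute value. It suffices to extend $A_1$ and $A_2$ holomorphically, with the
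stated bound, and to put $A=t^{-k-p}(A_1+A_2)$.

\smallskip
\emph{The term $A_1$.} There is $\kappa>0$ such that $|y-w|\ge\kappa(1+|y|)$
for $w\in B$ and $y$ outside the interior of $Q$. For such $y$ and $w$, the
polynomial in $s$
\[
|y-w|^2+2(s-1)\,y\cdot(y-w)+(s-1)^2|y|^2
\]
equals $|sy-w|^2$ for real $s$. For complex $s$ with $|s-1|<\kappa/5$ it
differs from $|y-w|^2$ by at most $|y-w|^2/2$. Using the principal branch of
the power in \eqref{tail}, we extend $s\mapsto\lambda(sy)$ holomorphically to
this disc, with
\begin{equation}
\label{lam}
|\lambda(sy)|\le C\|f\|(1+|y|)^{-2k-p},\qquad y\notin\operatorname{int}Q .
\end{equation}
For $s=1/t$ the integrand of $A_1$ is at most
$C\|f\|\|\sigma\|(1+|y|)^{-2k}$. This gives the extension of $A_1$.

\smallskip
\emph{The function $v$.} Let $\omega\in\Omega$ and $d(x,x_0)>R$. Then
$\delta=d(x,\omega)\ge29r$, and $\delta$ is comparable to $1+|x|$. By
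\eqref{cone}, for $z>0$,
\begin{equation}
\label{quad}
d(x,z\omega)^2=q(z):=\delta^2+2(z-1)(1-\langle x,\omega\rangle)+(z-1)^2 .
\end{equation}
Since $\delta^2=(1-\langle x,\omega\rangle)^2+|x|^2-\langle x,\omega\rangle^2$,
we have $|1-\langle x,\omega\rangle|\le\delta$. So for complex $z$ with
$|z-1|<5r$,
\[
\Bigl|\frac{q(z)}{\delta^2}-1\Bigr|\le\frac{2|z-1|}{\delta}
+\frac{|z-1|^2}{\delta^2}\le\frac{11r}{\delta}<\frac12 .
\]
Thus $q^{p/2}$ is holomorphic in this disc and
\[
\bigl|q(z)^{p/2}-|x|^p\bigr|\le C\delta^{p-1}+\bigl|\delta^p-|x|^p\bigr|
\le C(1+|x|)^{p-1}.
\]
As $\sigma$ is adapted, this applies to $|\sigma|$-almost every $x\notin D$.
Therefore $z\mapsto v(z\omega)$ extends holomorphically to $|z-1|<5r$,
continuously in $(z,\omega)$, with
\begin{equation}
\label{vb}
|v(z\omega)|\le C(\|\sigma\|+|c|).
\end{equation}

\smallskip
\emph{The term $A_2$.} In polar coordinates, with $d\omega$ the counting
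measure if $k=1$,
\[
A_2(t)=t^k\int_\Omega\Bigl(\int_{(1-r)/t}^{1-r}+\int_{1-r}^{1+r}
+\int_{1+r}^{(1+r)/t}\Bigr)\lambda(\rho\omega)\,v(t\rho\omega)\,
\rho^{k-1}\,d\rho\,d\omega .
\]
In the middle integral $\rho$ is real, $\lambda$ is bounded and
$v(t\rho\omega)$ is holomorphic in $t$. For complex $t$ we take the other two
integrals along straight segments. On them $\rho\omega=s(1\pm r)\omega$ with
$s$ between $1$ and $1/t$, and the points $(1\pm r)\omega$ are not interior to
$Q$. By the two previous steps the integrand is holomorphic in $(\rho,t)$
there, if $\eps$ is small. Hence $A_2$ extends holomorphically, and its bound
follows from \eqref{lam}, \eqref{vb} and $\sup|\lambda|\le C\|f\|$.
\end{proof}

\begin{prop}
\label{prop}
Let $\KK$ be a piecewise flat cone, $\|\sigma\|<\infty$,
$\supp\sigma\subset\KK_j$ and $x_0\in\supp\sigma\setminus\KK_{j-1}$. If
$g_\sigma$ is constant on a neighborhood of $x_0$ in $\KK_j$, then
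$tx_0\in\supp\sigma$ for all $t$ close to $1$.
\end{prop}

\begin{proof}
Take a flat sector containing $x_0$ and open in $\KK_j$. If $D$ is a small ball
of this sector centered at $x_0$, then $\sigma$ is adapted to $D$ and
$g_\sigma$ is constant on $D$. By Lemma \ref{key}, for every
$f\in C_c^\infty(B)$ the function $M(t)=\int f(x/t)\,\sigma(dx)$ is real
analytic on $(1-\eps,1+\eps)$, where $\eps$ does not depend on $f$.

Suppose that $t_1x_0\notin\supp\sigma$ for some $t_1$ in this interval. There
is an open ball $B'\subset B$ centered at $x_0$ such that $tB'$ misses
$\supp\sigma$ for all $t$ near $t_1$. For $f\in C_c^\infty(B')$ the function
$M$ vanishes near $t_1$, and hence $\int f\,d\sigma=M(1)=0$. So
$|\sigma|(B')=0$. Since $\sigma$ is adapted, this contradicts
$x_0\in\supp\sigma$.
\end{proof}

We can now prove the main result.

\begin{thm}
\label{main}
Let $\KK$ be a piecewise flat cone and let $p>0$ not be an even integer. Let
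$\mu\ne\nu$ be probability measures on $\KK$, with finite moments of order
$p-1$ if $p>1$. If $g_\mu-g_\nu$ is constant on a neighborhood of
$\supp(\mu-\nu)$, then $\supp(\mu-\nu)$ contains a ray.

In an orthant space the same conclusion holds if $g_\mu-g_\nu$ is constant on
each open orthant of positive $|\mu-\nu|$-measure.
\end{thm}

\begin{proof}
Let $\sigma=\mu-\nu$ and let $j$ be the least index with
$\supp\sigma\subset\KK_j$. Since $\sigma$ is nonzero and has total mass zero,
$j\ge1$. Take $x\in\supp\sigma\setminus\KK_{j-1}$. The set
$\{t>0:tx\in\supp\sigma\}$ is nonempty and closed in $(0,\infty)$. It is open
by Proposition \ref{prop}, because $tx\notin\KK_{j-1}$ for $t>0$. So it is all
of $(0,\infty)$, and the closed set $\supp\sigma$ contains the ray of $x$.

In an orthant space the open orthant of $x$ is open in $\KK_j$, so it has
positive $|\sigma|$-measure. It is a neighborhood in $\KK_j$ of every $tx$ with
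$t>0$, and the same argument applies.
\end{proof}

\section{Examples}
\label{s4}

\paragraph{\it Bounded laws}
A bounded set contains no ray. This settles the problem for bounded laws and
every exponent.

\begin{cor}
\label{bounded}
Let $\KK\ne\{o\}$ be a piecewise flat cone and $p>0$. The map
$\nu\mapsto g_\nu$ is injective on the laws with bounded support if and only if
$p$ is not an even integer. In that case two such laws are equal as soon as
$g_\mu-g_\nu$ is constant on a neighborhood of the union of their supports.
\end{cor}

\begin{proof}
Only even $p$ remains. By \eqref{cone}, $d(tx,y)^p$ is then a polynomial of
degree $p$ in $t$. Two different bounded laws on one ray with the same first
$p$ moments have the same mean distance function.
\end{proof}

From now on $p=1$.

\paragraph{\it Arbitrary laws}
For $x\in\TT_N$ let $x^+$ be the tree obtained by adding $1$ to the length of
the edge $e_1$ of leaf $1$; any other positive constant would do. We have
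$d(x^+,y^+)=d(x,y)$. Let $\nu^+$ be the image of $\nu$ under this map.

\begin{cor}
\label{all}
Let $\mu$ and $\nu$ be any two laws on $\TT_N$. If $g_{\mu^+}=g_{\nu^+}$, then
$\mu=\nu$. If neither support contains $o$, then $g_\mu=g_\nu$ also implies
$\mu=\nu$.
\end{cor}

\begin{proof}
Every ray contains $o$, and $|x^+|\ge1$ for all $x$.
\end{proof}

\paragraph{\it Clock-like trees}
A tree is \emph{clock-like} if the leaves $1,\dots,N-1$ are at the same
distance from the root $N$. Kingman's coalescent and the Yule process produce
such trees. Their supports contain rays, but Proposition \ref{prop} still
applies.

\begin{cor}
Let $\mu$ and $\nu$ be laws on $\TT_N$ under which the tree is almost surely
clock-like with $x(e_1)>0$. If $g_\mu=g_\nu$ on $\TT_N$, then $\mu=\nu$.
\end{cor}

\begin{proof}
Suppose $\sigma=\mu^+-\nu^+\ne0$. The function
$y\mapsto g_\sigma(y^+)$ differs from $g_\mu-g_\nu$ by a constant, so
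$g_\sigma$ is constant on the open set $\{y:y(e_1)>1\}$. This set carries
$\sigma$. Let $j$ be minimal with $\supp\sigma\subset\KK_j$. Then
$\KK_j\setminus\KK_{j-1}$ has positive $|\sigma|$-measure, so it contains a
point $x\in\supp\sigma$ with $x(e_1)>1$. By Proposition \ref{prop},
$tx\in\supp\sigma$ for some $t\ne1$. But in every tree of $\supp\sigma$ the
distances from the root to leaves $1$ and $2$ differ by exactly $1$. This
cannot hold for both $x$ and $tx$.
\end{proof}

\paragraph{\it Gamma edge lengths}
A common model draws a topology and parameters $(\alpha_e,\beta_e)$ from some
joint law, and then gives the edges independent gamma lengths with shapes
$\alpha_e$ and scales $\beta_e$. We call the result a \emph{gamma mixture} if
all the parameters are bounded above by a constant. Independent exponential
lengths are an example. The support may be the whole space.

\begin{cor}
Two gamma mixtures on $\TT_N$, or on $\BB_N$, with the same mean distance
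function are equal.
\end{cor}

\begin{proof}
Let $b$ bound the parameters of both laws and let $\alpha=2Nb$. Given the
topology and the parameters, write the edge lengths as $\beta_eG_e$, with $G_e$
standard gamma variables. Add an independent standard gamma variable $G_0$ of
shape $\alpha-\sum_e\alpha_e>0$. Then $G=G_0+\sum_eG_e$ has shape $\alpha$ and
is independent of the ratios $G_e/G$, the topology and the parameters. So the
two laws $\mu,\nu$ are those of $GS$ and $GS'$, with $S,S'$ bounded random
trees independent of $G$.

Let $\sigma$ be the difference of the laws of $S$ and $S'$. For $|\omega|=1$
the function $h(s)=e^{-s}g_\sigma(e^s\omega)$ is bounded and continuous, and by
homogeneity
\[
\E\,h(s-\log G)=e^{-s}\bigl(g_\mu(e^s\omega)-g_\nu(e^s\omega)\bigr)=0,
\qquad s\in\R .
\]
The characteristic function of $\log G$ is $\Gamma(\alpha+i\xi)/\Gamma(\alpha)$,
which has no zeros. By Wiener's theorem the translates of the density of
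$\log G$ span a dense subspace of $L^1(\R)$, so $h=0$. Hence $g_\sigma=0$, and
$\sigma=0$ by Corollary \ref{bounded}.
\end{proof}

\section{Stability}
\label{s5}

For $0<a<b$ let $\Sab(a,b)$ be the set of points of an orthant space with all
coordinates in $\{0\}\cup[a,b]$. In tree space these are the trees, of any
topology, whose edges have lengths in $[a,b]$. The Wasserstein distance
$d_W(\mu,\nu)$ is the supremum of $\int F\,d(\mu-\nu)$ over the $1$-Lipschitz
functions $F$.

\begin{thm}
\label{stab}
Given an orthant space and $0<a<b$, there are positive constants $C,L,\gamma$
such that, for all laws $\mu,\nu$ on $\Sab(a,b)$,
\[
d_W(\mu,\nu)\le C\Bigl(\sup_{|y|\le L}|g_\mu(y)-g_\nu(y)|\Bigr)^\gamma .
\]
\end{thm}

\begin{proof}
Let $b_0$ be the largest value of $|x|$ on $\Sab(a,b)$, and put $s_0=4b_0/a$,
$L=2s_0b_0$, $\sigma=\mu-\nu$ and $\Delta=\sup_{|y|\le L}|g_\sigma(y)|$. By
Corollary \ref{bounded}, and since $d_W$ is bounded, we may assume that
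$\Delta$ is positive and small.

Fix $x_0\in\Sab(a,b)\setminus\{o\}$. Let $D$ be the closed ball with center
$x_0$ and radius $R=a/(2s_0)$ in the open orthant of $x_0$. For $1\le s\le s_0$
let $\sigma_s$ be the image of $\sigma$ under $x\mapsto x/s$. A point of
$\supp\sigma_s$ has no coordinate in $(0,a/s_0)$. If it is within distance $R$
of $x_0$, it therefore lies in the open orthant of $x_0$. So $\sigma_s$ is
adapted to $D$. Moreover $g_{\sigma_s}(y)=g_\sigma(sy)/s$ is at most $\Delta$
in absolute value on $D$.

Take $B$ and $\eps$ from Lemma \ref{key}, let $f\in C_c^\infty(B)$ with
$\|f\|=1$, and put $M(t)=\int f(x/t)\,\sigma(dx)$. The lemma, with $c=0$, gives
holomorphic functions $A_s$ on $|t-1|<\eps$ with
\[
|A_s|\le C,\qquad |M(st)-A_s(t)|\le C\Delta\quad\text{for real }t .
\]
Let $J=[1,1+\eps/4]$ and $I=[1-\eps/2,1+\eps/2]$. By the two-constants theorem
(Ransford 1995, Section 4.3) there is $\theta\in(0,1)$ such that a holomorphic
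function bounded by $1$ on the disc and by $\eta\le1$ on $J$ is bounded by
$\eta^\theta$ on $I$. Hence, for $0<\beta\le1$, a bound $M=O(\Delta^\beta)$ on
$sJ$ implies $M=O(\Delta^{\beta\theta})$ on $sI$.

The points of $B$ have norm at least $a/2$, so $M=0$ on $s_0J$. Put
$s_{i+1}=\max\{1,s_i/(1+\eps/4)\}$. Then $s_{i+1}J\subset s_iI$, and $s_i=1$
after finitely many steps. We conclude that, for some $\gamma_0>0$,
\begin{equation}
\label{loc}
\Bigl|\int f\,d\sigma\Bigr|\le C\|f\|\,\Delta^{\gamma_0},\qquad
f\in C_c^\infty(B).
\end{equation}

The set $\Sab(a,b)\setminus\{o\}$ is a finite union of cubes, each compact in
its own open orthant. Cover each cube by finitely many balls $B$ as above and
take a smooth partition of unity $(\chi_i)$ subordinate to them. We may use a
single $\gamma_0$, and a single order of differentiation $\ell$, in
\eqref{loc}. Let $F$ be $1$-Lipschitz with $F(o)=0$, so that
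$\int F\,d\sigma=\sum_i\int\chi_iF\,d\sigma$. Mollifying $\chi_iF$ at a small
scale $\eta$ changes it by $O(\eta)$ and gives a function of $C^\ell$ norm
$O(\eta^{-\ell})$. Thus
$d_W(\mu,\nu)\le C(\eta+\eta^{-\ell}\Delta^{\gamma_0})$. Take
$\eta=\Delta^{\gamma_0/(\ell+1)}$.
\end{proof}

\section{Statistical applications}
\label{s6}

We work in $\TT_N$. To handle all reference trees at once, put
\[
\psi_y(x)=\frac{d(x,y)-|x|}{(1+|y|)^2}.
\]
The invariance principle follows from standard results on empirical processes.

\begin{lemma}
\label{donsker}
Let $\nu$ be any law on $\TT_N$ and $\nu_n$ the empirical measure of an i.i.d.\
sample. The process $\sqrt n\,(g_{\nu_n}(y)-g_\nu(y))/(1+|y|)^2$, $y\in\TT_N$,
converges weakly in the sup norm to a centered Gaussian process. There is an
absolute constant $C$ such that, for fixed trees $x_1,\dots,x_n$ and
independent uniform signs $\zeta_i$,
\begin{equation}
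\label{rad}
\E\sup_y\Bigl|n^{-1/2}\sum_{i=1}^n\zeta_i\psi_y(x_i)\Bigr|\le C\sqrt{N\log N}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\psi_o=0$, $\sup|\psi_y|\le\min\{1/4,1/|y|\}$ and
$\sup|\psi_y-\psi_{y'}|\le2d(y,y')$. In each closed maximal orthant the ball
$|y|\le1/\eta$ has an $\eta/2$-net of at most $(1+4/\eta^2)^{2N-3}$ points. So,
for $\eta\le1/4$, the class $\{\psi_y\}$ has an $\eta$-net in the sup norm with
at most $\exp(CN\log(N/\eta))$ elements. The two claims follow from the
bracketing central limit theorem and Dudley's entropy bound (van der Vaart and
Wellner 1996, Theorem 2.5.6 and Corollary 2.2.8).
\end{proof}

Let $T_1,\dots,T_n$ and $T'_1,\dots,T'_n$ be independent i.i.d.\ samples with
laws $\mu$ and $\nu$. We want to test
\[
\text{H0}:\ \mu=\nu\qquad\text{against}\qquad\text{HA}:\ \mu\ne\nu .
\]
Put $X_i=T_i^+$, $X_i'=(T_i')^+$ and
\[
W_n(y)=n^{-1/2}\sum_{i=1}^n\bigl(\psi_y(X_i)-\psi_y(X_i')\bigr).
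\]
The statistic $Z_n^*=\sup_y|W_n(y)|$ is a weighted form of the one proposed by
Balding et al. Its supremum runs over all topologies, which can be avoided.
Obtain $Y_i$ from $X_i$, and $Y_i'$ from $X_i'$, by multiplying each edge
length by an independent standard lognormal variable, and let
\[
Z_n=\max\bigl\{|W_n(y)|:\ y\in\{Y_1,Y_1',\dots,Y_n,Y_n'\}\bigr\}.
\]
This requires $4n^2$ geodesic distances.

Fix a level $\alpha\in(0,1)$ and an integer $m\ge1/\alpha$. Recompute the
statistic $m$ times, each time multiplying the summands of $W_n$ by independent
uniform signs and keeping the reference trees. Let $m'$ be the number of
recomputed values that are at least the observed one. Reject H0 if
$(1+m')/(1+m)\le\alpha$.

\begin{thm}
\label{test}
The tests based on $Z_n$ and on $Z_n^*$ have level at most $\alpha$ for every
$n$. For any two laws $\mu\ne\nu$ on $\TT_N$ their power tends to $1$. Given
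$N$ and $0<a<b$, there is $\gamma>0$ such that the power of the test based on
$Z_n^*$ tends to $1$ along any sequence of laws $\mu^{(n)},\nu^{(n)}$ on
$\Sab(a,b)$ with $n^{\gamma/2}d_W(\mu^{(n)},\nu^{(n)})\to\infty$.
\end{thm}

\begin{proof}
Exchanging $(X_i,Y_i)$ with $(X_i',Y_i')$ changes the sign of the $i$th summand
and preserves the set of reference trees. Under H0 it also preserves the joint
law of the data. So the observed and recomputed values are exchangeable, which
gives the level.

By \eqref{rad}, each recomputed value has expectation at most
$2C\sqrt{N\log N}$, whatever the laws. It is thus enough to show that the
observed statistic tends to infinity in probability. Let $\sigma=\mu^+-\nu^+$.
By symmetrization and \eqref{rad},
\begin{equation}
\label{dev}
\E\sup_y\Bigl|W_n(y)-\frac{\sqrt n\,g_\sigma(y)}{(1+|y|)^2}\Bigr|
\le4C\sqrt{N\log N}.
\end{equation}
If $\mu\ne\nu$, then $\sigma\ne0$ and its support contains no ray. By the
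second part of Theorem \ref{main} there is an open orthant $V$, of positive
$|\sigma|$-measure, on which $g_\sigma$ is not constant. So
$|g_\sigma(y)|/(1+|y|)^2$ is bounded below by a positive constant on a nonempty
relatively open set $V'\subset V$. One of $X_1,X_1'$ lies in $V$ with positive
probability, and its perturbation then has a positive density on $V$. Almost
surely some reference tree eventually falls in $V'$. By \eqref{dev}, $Z_n$ and
$Z_n^*\ge Z_n$ tend to infinity in probability.

For the last claim, $x\mapsto x^+$ preserves $d_W$ and maps $\Sab(a,b)$ into
$\Sab(\min\{a,1\},b+1)$. Apply Theorem \ref{stab} to the latter set and use
\eqref{dev}.
\end{proof}

If both laws have bounded support, the same proof works without lengthening any
edge, and it applies to $\BB_N$ as well.

\section{Kernels and negative type}
\label{s7}

A function $\varphi$ of the distance is \emph{positive definite} if
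$\sum c_ic_j\varphi(d(x_i,x_j))\ge0$ for all finite families of points and real
coefficients. It is of \emph{negative type} if $\varphi(0)=0$ and these sums
are nonpositive whenever $\sum c_i=0$. Kernel tests and energy tests rest on
these properties.

Feragen, Lauze and Hauberg (2015) showed that the Gaussian kernel is positive
definite for all bandwidths only on flat geodesic spaces. Anderes, M\o ller and
Rasmussen (2020) used configurations on a star to restrict the isotropic
covariances on graphs. We combine such a configuration with two flat directions
to exclude every continuous function. A similar collapse in dimension three is
known for the maximum norm (Misiewicz 1989).

Let $Y$ be the \emph{tripod}, three half-lines glued at their endpoints.

\begin{thm}
\label{nokernel}
Let $\KK$ be $\R^2\times Y$, or $\TT_N$ with $N\ge4$, or $\BB_N$ with $N\ge6$.
Every continuous positive definite function of the distance on $\KK$ is
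constant. Every continuous function of negative type is zero.
\end{thm}

\begin{proof}
Remove an interior edge from a binary tree, and let $F$ be the set of remaining
edges. Then $\#F\ge2$, and $F$ can be completed by three pairwise incompatible
splits $e,e',e''$. The three closed orthants so obtained form an isometric copy
of $[0,\infty)^F\times Y$. Indeed, two of them unfold to a convex Euclidean
set, and no shorter path exists because
$x\mapsto(x|_F,\,x(e)-x(e'))$ is $1$-Lipschitz on every orthant. So every
finite subset of $\R^2\times Y$ embeds isometrically in tree space, and it
suffices to treat $\R^2\times Y$.

Let $\varphi$ be continuous and positive definite. Since $\R^2\times Y$
contains $\R^3$, Bochner's theorem gives
$\varphi(|z|)=\int e^{i\xi\cdot z}\,\tau(d\xi)$, with $\tau$ a finite rotation
invariant measure on $\R^3$. Write $\xi=(\xi',\xi_3)$. Choose a real Schwartz
function $w$ on $\R^2$ with $\widehat w(0)\ne0$ and $\widehat w$ supported in
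the unit disc, and put
\[
\Phi(h)=\iint w(z)w(z')\,\varphi\bigl(\sqrt{|z-z'|^2+h^2}\bigr)\,dz\,dz'
=\int|\widehat w(\xi')|^2\cos(h\xi_3)\,\tau(d\xi).
\]
Then $\Phi$ is a positive definite function of the distance on $Y$. Give weight
$-3$ to the center of $Y$ and weight $1$ to each of the three points at
distance $h$ from it. We get
\begin{equation}
\label{tri}
12\Phi(0)-18\Phi(h)+6\Phi(2h)\ge0 .
\end{equation}
On a sphere of radius $\rho\ge1$ the set $|\xi'|\le1$ has relative area
$1-\sqrt{1-\rho^{-2}}\le\rho^{-2}$. Therefore
$c=\int|\widehat w(\xi')|^2\xi_3^2\,\tau(d\xi)$ is finite, and
$\Phi(h)=\Phi(0)-ch^2/2+o(h^2)$. The left side of \eqref{tri} is
$-3ch^2+o(h^2)$, so $c=0$. The integrand defining $c$ has positive average on
every sphere of positive radius. Hence $\tau$ is concentrated at the origin and
$\varphi$ is constant.

If $\varphi$ is of negative type, then $e^{-\varphi}$ is positive definite by
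Schoenberg's theorem. So $\varphi=0$.
\end{proof}

The energy distance between $\mu$ and $\nu$ is
$-\int(g_\mu-g_\nu)\,d(\mu-\nu)$. It involves the mean distances only at points
of the supports. The next result shows that it can vanish for different laws,
and that the neighborhood in Corollary \ref{bounded} is needed.

\begin{prop}
In each space of Theorem \ref{nokernel} there are finitely supported laws
$\mu\ne\nu$ such that $\int d(x,y)\,\mu(dx)=\int d(x,y)\,\nu(dx)$ for every $y$
in either support.
\end{prop}

\begin{proof}
Again we work in $\R^2\times Y$. Let $z(x)$ be the first coordinate of $x$ and
$\bar x$ the point obtained by changing its sign. For distinct points
$x_1,\dots,x_n$ with $z(x_i)>0$, consider the symmetric matrix
\[
H_{ij}=d(x_i,x_j)-d(x_i,\bar x_j).
\]
By Theorem \ref{nokernel} there are distinct points and coefficients with
$\sum c_i=0$ and $\sum c_ic_jd(x_i,x_j)>0$. Translate the points so that
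$z(x_i)\to\infty$. Then $d(x_i,\bar x_j)=z(x_i)+z(x_j)+o(1)$, and so
$\sum c_ic_jd(x_i,\bar x_j)\to0$. Thus $H$ has a positive eigenvalue for some
configuration.

Move the points continuously, one at a time, keeping them distinct and in
$\{z>0\}$, until all of them lie over one leg of $Y$. There $H$ is negative
definite: twice its quadratic form is the double integral of $d$ against
$\sum c_i(\delta_{x_i}-\delta_{\bar x_i})$, and Euclidean space has strong
negative type. At some intermediate configuration $Hc=0$ with $c\ne0$. The
measure $\sigma=\sum c_i(\delta_{x_i}-\delta_{\bar x_i})$ then has mass zero,
and $\int d(x,y)\,\sigma(dx)=0$ for $y=x_j$ and $y=\bar x_j$. Take for $\mu$
and $\nu$ its normalized positive and negative parts.
\end{proof}

\section{Final remarks}

In spaces of strong negative type, the energy distance and the supremum of
$|g_\mu-g_\nu|$ both separate laws with finite mean. In the tree spaces of
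Section \ref{s7} the first fails already for finitely supported laws, while the
second separates all bounded ones. The freedom to use reference trees outside
the sample, present in the statistic of Balding et al., is therefore essential
there.

We have not proved that $g_\mu=g_\nu$ implies $\mu=\nu$ for two arbitrary laws
on tree space when no edge is lengthened. In each corollary of Section \ref{s4}
both laws must belong to the stated class. By Theorem \ref{main}, the two laws
in a counterexample would have to differ at every scale, from arbitrarily short
trees to arbitrarily long ones. Corollary \ref{all} and the consistency in
Theorem \ref{test} do not depend on this question.

The exponent in Theorem \ref{stab} comes from repeated analytic continuation.
It depends on the space and on $a$ and $b$, and we make no claim that it is
sharp. It would be interesting to find the exact separation rate of the test,
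and to know whether a H\"older estimate survives when edges may be arbitrarily
short.

\end{document}
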